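# A Chain Rule Proof of the Shared Information Formula for a Markov Chain on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared information extends mutual information from two random variables to several. For a Markov chain on a tree, it is known to equal the least mutual information across an edge. We prove this formula from the definitions, using only the chain rule for entropy and the fact that conditioning does not increase entropy. The divergence associated with an arbitrary partition is written as a sum of nonnegative terms, one for each edge, and both the upper and the lower bound are read off from this sum.

**Index Terms.** Chain rule, Markov chain on a tree, mutual information, shared information.

## I. Introduction

Consider finite-valued random variables (rvs) $X_1,\ldots,X_m$, $m\ge 2$. Each way of splitting them into $k\ge2$ groups yields a divergence between their joint probability mass function (pmf) and the product of the pmfs of the groups. The least such divergence, after division by $k-1$, is their *shared information* $\mathrm{SI}(X_1,\ldots,X_m)$. Csiszár and Narayan [6, Example 4] introduced this quantity to bound the rate of a secret key that $m$ terminals can generate by public discussion, and Chan [2] proved that the bound is attained. Its theory as a measure of dependence was developed by Chan *et al.* [3], who call it multivariate mutual information.

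This note concerns a Markov chain on a tree (MCT) [8], for which shared information is the smallest mutual information between adjacent rvs. Three earlier approaches lead to this formula.

- Csiszár and Narayan [6, Examples 4, 7] obtained it first, through a linear program for secret key capacity.
- Chan *et al.* [4, Section IV] treat tree-structured pmfs within the theory of [3]. That theory gives a short route to the lower bound. One first proves that $\mathrm{SI}(X_{A\cup B})\ge\min\{\mathrm{SI}(X_A),\mathrm{SI}(X_B)\}$ for overlapping sets $A$ and $B$, and then adjoins the edges one at a time.
- Bhattacharya and Narayan [1, Theorem 6] start from the edgewise definition of an MCT. They derive agglomeration, local Markov and global Markov properties, and settle the case of partitions with connected atoms. Other partitions are reduced to this case by repeated merging and splitting.

In each approach the upper bound is a separate matter. It rests on the *cut identity*, which says that the mutual information between the two sides of an edge equals that between its endpoints. Under the edgewise definition this identity needs a proof, which is given in [1, Appendix A] by induction on the height of a vertex. More recently, Pathegama and Bhattacharya [11] used the global Markov property to reduce a related problem, with two key-seeking terminals, to partitions with connected atoms.

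Our contribution is a proof of [1, Theorem 6], under the same hypotheses, in which one calculation gives both bounds. We apply the chain rule vertex by vertex, in the same order within each atom as in the whole tree. Connected and disconnected atoms are then handled alike. No linear program, general property of shared information or global Markov property is used, and the cut identity appears as a special case of the calculation.

The ingredients are classical. Expanding entropy along a rooted tree goes back to Chow and Liu [5], and the resulting conditional entropies are also the natural communication rates in the setting of [6]. Comparing, term by term, the chain rule for a subset with that for the whole set underlies Edmonds' greedy algorithm [7] and the chain rule proofs of Shearer-type inequalities [10]. Our observation is that for an MCT this comparison is all that is needed.

Definitions are collected in Section II. Section III records the one consequence of Markovity that we use, and Section IV proves the formula. Section V discusses the auxiliary results of [1].

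## II. Preliminaries

We follow the notation of [1]. Set $\mathcal M=\{1,\ldots,m\}$ and $X_A=(X_i,\ i\in A)$ for $A\subseteq\mathcal M$. Conditioning on $X_\varnothing$ is vacuous. Entropy is denoted by $\mathrm H$, and mutual information by $\mathrm I(\cdot\wedge\cdot)$.

**Definition 1 (Shared information).** For a partition $\pi=(\pi_1,\ldots,\pi_k)$ of $\mathcal M$ into $k\ge2$ nonempty atoms, let

$$
\mathcal I(\pi)=\frac1{k-1}\,D\Big(P_{X_{\mathcal M}}\,\Big\|\,\prod_{u=1}^kP_{X_{\pi_u}}\Big)=\frac1{k-1}\Big[\sum_{u=1}^k\mathrm H(X_{\pi_u})-\mathrm H(X_{\mathcal M})\Big]. \tag{1}
$$

Then $\mathrm{SI}(X_{\mathcal M})$ is the minimum of $\mathcal I(\pi)$ over all such partitions.

**Definition 2 (Markov chain on a tree).** Let $\mathcal G=(\mathcal M,\mathcal E)$ be a tree. Deleting an edge $(i,j)$ leaves two components; write $\mathcal B(i\leftarrow j)$ for the one containing $i$. We call $X_{\mathcal M}$ an MCT on $\mathcal G$ if, whenever $i$ and $j$ are adjacent,

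$$
P_{X_j\mid X_{\mathcal B(i\leftarrow j)}}=P_{X_j\mid X_i}. \tag{2}
$$

The joint pmf is not required to be strictly positive.

## III. A Property of an MCT

Choose any vertex as the root, and relabel the vertices $1,\ldots,m$ in order of nondecreasing distance from it. Each $j\ge2$ has a parent $p(j)<j$, and the edges of $\mathcal G$ are the pairs $(p(j),j)$, $2\le j\le m$.

The vertices outside $\mathcal B(p(j)\leftarrow j)$ are $j$ and its descendants, whose labels are at least $j$. Hence

$$
\{p(j)\}\subseteq\{1,\ldots,j-1\}\subseteq\mathcal B(p(j)\leftarrow j).
$$

By (2), conditioning $X_j$ on the rvs in the first set or in the third gives the same entropy. Since conditioning does not increase entropy, the middle set gives this value too:

$$
\mathrm H(X_j\mid X_1,\ldots,X_{j-1})=\mathrm H(X_j\mid X_{p(j)}),\qquad 2\le j\le m. \tag{3}
$$

## IV. Shared Information for an MCT

The following statement is [1, Theorem 6]; the formula originates in [6]. Markovity enters our proof only through (3).

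**Theorem 1.** *If $X_{\mathcal M}$ is an MCT on the tree $\mathcal G=(\mathcal M,\mathcal E)$, then*

$$
\mathrm{SI}(X_{\mathcal M})=\min_{(i,j)\in\mathcal E}\mathrm I(X_i\wedge X_j).
$$

*Proof.* Fix a partition $\pi$ with $k\ge2$ atoms, and let $A_j$ be the set of vertices $i<j$ that lie in the same atom as $j$. Expand every entropy in (1) by the chain rule, in increasing order of labels. The terms for $j=1$ cancel, leaving

$$
(k-1)\,\mathcal I(\pi)=\sum_{j=2}^m d_j,\qquad d_j=\mathrm H(X_j\mid X_{A_j})-\mathrm H(X_j\mid X_1,\ldots,X_{j-1}). \tag{4}
$$

Each $d_j\ge0$, because $A_j\subseteq\{1,\ldots,j-1\}$. Also, $d_j=\mathrm H(X_j\mid X_{A_j})-\mathrm H(X_j\mid X_{p(j)})$ by (3). Therefore:

- **(a)** If $j$ is the least vertex of its atom, then $A_j=\varnothing$, so $d_j=\mathrm I(X_{p(j)}\wedge X_j)$.
- **(b)** If $j$ lies in the same atom as its parent, then $p(j)\in A_j$, so $d_j\le0$ and hence $d_j=0$.

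*Upper bound.* Let $\pi$ be the $2$-partition obtained by deleting an edge $(p(l),l)$ of least mutual information. Then (a) applies to $l$, and (b) applies to every other $j\ge2$. By (4), $\mathcal I(\pi)=\mathrm I(X_{p(l)}\wedge X_l)$.

*Lower bound.* For any $\pi$, (a) applies to the least vertex of each of the $k-1$ atoms that do not contain the root. Keeping only these $k-1$ terms in (4) gives $\mathcal I(\pi)\ge\min_{(i,j)\in\mathcal E}\mathrm I(X_i\wedge X_j)$. $\blacksquare$

**Example 1.** Let $X_1,X_2,X_3,X_4$ form a Markov chain in this order, and take $\pi=(\{1,3\},\{2,4\})$, both of whose atoms are disconnected. Here $A_2=\varnothing$, $A_3=\{1\}$ and $A_4=\{2\}$, and (4) reads

$$
\mathcal I(\pi)=\mathrm I(X_1\wedge X_2)+\mathrm I(X_2\wedge X_3\mid X_1)+\mathrm I(X_3\wedge X_4\mid X_2).
$$

The lower bound keeps the first term. The other two, which arise from the disconnectedness of the atoms, are discarded.

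## V. Closing Remarks

The proof of Theorem 1 also yields the by-products of the argument in [1]. The calculation for the upper bound is valid for every edge, and so proves the cut identity [1, Lemma 1]:

$$
\mathrm I\big(X_{\mathcal B(i\leftarrow j)}\wedge X_{\mathcal B(j\leftarrow i)}\big)=\mathrm I(X_i\wedge X_j),\qquad (i,j)\in\mathcal E.
$$

More generally, suppose that all $k$ atoms of $\pi$ are connected. Together they contain $m-k$ edges, so exactly $k-1$ edges join different atoms. These must be the $k-1$ edges $(p(j),j)$ arising in (a), and (b) covers the rest. Thus $\mathcal I(\pi)$ is the average mutual information across the edges between atoms.

Bhattacharya and Narayan show further that any partition $\pi$ can be replaced, without increasing $\mathcal I$, by one whose atoms are connected unions of components of the atoms of $\pi$. This can be done in one step. Among the $k-1$ edges kept in our lower bound, delete one of least mutual information. The resulting $2$-partition has connected atoms and value at most $\mathcal I(\pi)$. It splits no component of an atom of $\pi$, since the deleted edge joins two different atoms.

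The global Markov property [1, Theorem 3] has played no role here. As it is of interest in its own right, the Appendix notes that it too follows quickly from (3).

## Appendix: The Global Markov Property

Let $A$, $B$ and $S$ be disjoint nonempty subsets of $\mathcal M$ such that every path from $A$ to $B$ meets $S$. We show that, for an MCT, $X_A$ and $X_B$ are conditionally independent given $X_S$. The argument is the standard passage from factorization to Markovity [9, Section 3.2.1].

By (3), $X_j$ is conditionally independent of $(X_1,\ldots,X_{j-1})$ given $X_{p(j)}$. Hence

$$
P_{X_{\mathcal M}}(x_{\mathcal M})=P_{X_1}(x_1)\prod_{j=2}^mP_{X_j\mid X_{p(j)}}(x_j\mid x_{p(j)}),
$$

where a conditional pmf is chosen arbitrarily when its conditioning value has probability zero.

Let $A'\supseteq A$ consist of the vertices reachable from $A$ without meeting $S$, and let $B'=\mathcal M\setminus(A'\cup S)$, which contains $B$. No edge joins $A'$ to $B'$, so the product above has the form $f(x_{A'},x_S)\,g(x_{B'},x_S)$. For each $x_S$ of positive probability, the conditional pmf of $(X_{A'},X_{B'})$ is therefore a product pmf. Marginalizing to $(X_A,X_B)$ proves the claim. $\blacksquare$

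## References

[1] S. Bhattacharya and P. Narayan, "Shared information for a Markov chain on a tree," arXiv:2307.15844, 2023.

[2] C. Chan, "On tightness of mutual dependence upperbound for secret-key capacity of multiple terminals," arXiv:0805.3200, 2008.

[3] C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced, and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, vol. 103, no. 10, pp. 1883–1913, 2015.

[4] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 2, no. 1, pp. 64–91, 2016; arXiv:1605.01233.

[5] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, pp. 462–467, 1968.

[6] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3047–3061, 2004.

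[7] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970, pp. 69–87.

[8] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter, 2011.

[9] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[10] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, pp. 2699–2713, 2010.

[11] M. Pathegama and S. Bhattacharya, "Tightness of the partition bound for multiterminal secret key capacity," arXiv:2611.29616, 2026.
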